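\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\xs}{\alpha^*}

\title{Tight Detector Bounds for Compressed Sensing\\ over a Candidate Set in the Presence of Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jafarpour, Willett, Raginsky and Calderbank recover a sparse signal from Poisson counts by choosing among a set of candidates. Their expander matrix has order $k\log(n/k)$ rows, however few candidates there are. We determine how many rows are needed. Consider the worst set of at most $e^H$ $k$-sparse candidates in dimension $n$, where $k$ is large, $n\ge k^2$ and $10\log k\le H\le k\log n$. Put $J=3+\log(\min\{k,H\}/\lceil H/\log n\rceil)$. We ask for $\ell_1$ error $O(\sqrt{H/T})$, with probability $3/4$ for each signal, at every intensity $T\ge HJ^2$. Among nonnegative, possibly random matrices with column sums at most one, $\Theta(k+HJ^2/\log J)$ rows are necessary and sufficient. For $H=k$ and $n\ge e^k$ this is $\Theta(k\log^2k/\log\log k)$, while normalized adjacency matrices of expanders need $\Omega(k^2/\log k)$ rows. The upper bound uses a random matrix that does not depend on the candidates, and it has a constant approximation factor for signals outside the candidate set. The lower bound holds even for matrices tailored to the candidates.
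\end{abstract}

\section{Introduction}

Compressed sensing recovers a structured signal from a small number of linear measurements. When the measurements are photon counts, it spends two resources: the number $m$ of detectors and the expected number $T$ of photons. The signal is a probability vector $\xs\in\mathbb{R}^n$, and we observe independent counts
\begin{equation}\label{model}
y_j\sim\Poi\big(T(\Phi\xs)_j\big),\qquad j=1,\dots,m.
\end{equation}
A passive device cannot create photons. Throughout, a \emph{sensing matrix} $\Phi$ therefore has nonnegative entries and column sums at most one.

Jafarpour, Willett, Raginsky and Calderbank \cite{source} take $\Phi$ to be the normalized adjacency matrix of an expander with $m=O(k\log(n/k))$. They decode by penalized likelihood over a set $\Theta$ of candidates, with any penalty that satisfies the Kraft inequality. The journal version \cite{journal} makes the intensity explicit. If $\xs$ is one of at most $e^H$ $k$-sparse candidates, the constant penalty $H$ gives expected $\ell_1$ error $O(\sqrt{H/T})$. Prior knowledge thus saves photons, but the number of detectors stays the same.

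One might expect $O(k+H)$ detectors to be enough. For signed matrices and Euclidean distances, $O(H)$ rows preserve a set of $e^H$ points \cite{jl}, and $O(k+H)$ rows preserve all vectors on $e^H$ supports of size $k$ \cite{model}. The closest earlier work, by Indyk and Razenshteyn \cite{ir}, shows that the $\ell_1$ restricted isometry property (RIP-1) behaves differently. For the at most $4^k$ tree supports, with $k=\omega(\log n)$, it requires order $k\log(n/k)/\log\log(n/k)$ rows. That result limits the proof technique of \cite{source}, but it does not bound the statistical error. The minimax lower bounds of \cite{jrw,lr} concern $\ell_2$ error and dense matrices of the kind studied in \cite{rwhm}, and they do not depend on $m$.

This paper determines the number of detectors up to a constant factor. Let $H$ be a positive integer with $H\le k\log n$, and put
\begin{equation}\label{params}
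K=\min\{k,H\},\qquad r=\Big\lceil\frac{H}{\log n}\Big\rceil,\qquad J=3+\log\frac Kr .
\end{equation}
Suppose that $k$ is large, $n\ge k^2$ and $H\ge10\log k$. We require error $O(\sqrt{H/T})$ with probability $3/4$, for each candidate and each $T\ge HJ^2$. Theorem~\ref{threshold} shows that the worst candidate set needs
\[
m\asymp k+\frac{HJ^2}{\log J}
\]
detectors. Theorem~\ref{regular} shows that expanders can need many more. The table gives three cases, up to constant factors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Parameters & Optimal $m$ & Lower bound for expanders\\ \hline
$H=\lfloor k\log n\rfloor$ & $k\log n$ & $k\log n$\\
$H=k,\ n=k^2$ & $k(\log\log k)^2/\log\log\log k$ & $k\log k/\log\log k$\\
$H=k,\ n\ge e^k$ & $k(\log k)^2/\log\log k$ & $k^2/\log k$
\end{tabular}
\end{center}

The parameter $J$ counts scales. The difference between two candidates may be spread over anywhere from $r$ to $K$ coordinates. Each dyadic scale in this range is detected efficiently only by matrix entries of a matching size, and all these entries draw on the same unit of flux per column. The proofs make this precise with four ingredients:
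\begin{itemize}
\item a random matrix that superposes $O(J)$ graphs of different degrees on one bank of detectors;
\item a separation property of this matrix, which takes the place of RIP-1;
\item a decoder that combines a minimum-distance criterion with a quantile of the residuals; and
\item an explicit candidate set, built from arithmetic progressions, on which every matrix entry is charged for the information it carries at all scales together.
\end{itemize}

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\lesssim$ and $\asymp$ hide such constants. We write $z_S$ for the restriction of a vector $z$ to a set $S$.

\section{Compressed Sensing using Layered Graphs}
\label{sec:layers}

We first recall the facts about expanders that we use.

\begin{definition}[Expander graph]
A simple bipartite graph with left degree $d$ is a \emph{$(k,\epsilon)$-expander} if every nonempty set $S$ of at most $k$ left nodes has more than $(1-\epsilon)d|S|$ neighbors.
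\end{definition}

\begin{proposition}[\cite{bgiks}; see also Section II of \cite{source}]\label{expander}
For $k\le n/2$ there is a $(k,\epsilon)$-expander with $n$ left nodes and $O(\epsilon^{-2}k\log(n/k))$ right nodes. The adjacency matrix $A$ of any $(k,\epsilon)$-expander satisfies $\|Az\|_1\ge(1-2\epsilon)d\|z\|_1$ for all $k$-sparse $z$. If the graph is a $(2k,\epsilon)$-expander, $z$ is any vector, and $R$ indexes its $k$ largest entries in magnitude, then
\begin{equation}\label{head}
\|Az\|_1/d\ge(1-2\epsilon)\|z_R\|_1-2\epsilon\|z\|_1 .
\end{equation}
\end{proposition}

In Sections \ref{sec:layers}--\ref{sec:upper} we assume $n\ge4k$ and $m\ge C_0(k+H)$, where $C_0$ is a large absolute constant. The set $\Theta$ consists of at most $e^H$ $k$-sparse probability vectors. Put
\[
M_0=\lfloor m/3\rfloor,\qquad M=\min\{M_0,\lfloor2^{11}HJ^2\rfloor\},\qquad P=\sqrt{\frac{M}{2^9H}},
\]
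\[
u=\Big\lceil\frac{12H}{\log P}\Big\rceil,\qquad \kappa=\min\{u,k\},\qquad w=\frac1{12J}.
\]
Since $r\le K$ and $3\le J\le3+\log H$, we have
\begin{equation}\label{sizes}
2\le P\le2J,\qquad u\le19H,\qquad u\asymp\frac{H}{\log(M/H)} .
\end{equation}
Let $\mathcal D$ be the set of powers of two in $[u/\kappa,\,48u/r]$. Because $\kappa\le19K$, it has at most $1+\log_2(912K/r)\le4J$ elements.

\begin{definition}[Layered matrix]\label{layered}
The matrix $\Phi$ consists of three blocks of rows. All random choices are independent.
\begin{itemize}
\item If $r\ge2$, then $\Phi_1=A/(3d)$ for a $(2r,1/100)$-expander. This block has $O(r\log n)=O(H)$ rows, hence at most $M_0$. If $r=1$, it is empty.
\item The block $\Phi_2$ has $M_0$ rows. Each column draws four rows uniformly without replacement and has entry $1/12$ in each.
\item The block $\Phi_3$ has $M$ rows. For every $d\in\mathcal D$, each column draws $d$ rows uniformly with replacement, and each draw adds $w/d$ to the entry in that row.
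\end{itemize}
\end{definition}

Each block has column sums at most $1/3$, so $\Phi$ is a sensing matrix. Sketches that combine several densities are well known; see for instance \cite{gstv,pw}. Here all the layers of $\Phi_3$ share the same detectors, which gives the factor $1/J$ in the next lemma. We think of $\Phi_3v$ as the result of throwing balls into detectors: coordinate $i$ throws $d$ balls of size $v_iw/d$ for each $d\in\mathcal D$.

\begin{lemma}\label{spread}
Let $v\ge0$ be fixed, and let $x>0$ satisfy $x\ge\|v\|_1/M$. Then
\[
\Ex\,\#\{j:(\Phi_3v)_j>x\}\le\frac{\|v\|_1}{Jx}.
\]
\end{lemma}
\begin{IEEEproof}
Balls larger than $x$ have $d<v_iw/x$. Summing a geometric series shows that there are at most $2w\|v\|_1/x$ of them. The remaining balls give each detector a load with mean at most $\|v\|_1/(3M)\le x/3$ and variance at most
\[
\frac1M\sum_i\ \sum_{d\in\mathcal D,\ d\ge v_iw/x}\frac{(v_iw)^2}{d}\le\frac{2wx\|v\|_1}{M}.
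\]
By Chebyshev's inequality, this load exceeds $x$ with probability at most $4.5w\|v\|_1/(Mx)$. The expected count is therefore at most $6.5w\|v\|_1/x$.
\end{IEEEproof}

The following theorem replaces RIP-1. A competing candidate is either far away in the measurement domain, or it changes many detectors on which the shot noise is low.

\begin{theorem}\label{separation}
Fix $f\in\Theta$. With probability at least $0.97$ over $\Phi$, every $g\in\Theta$ satisfies at least one of the following, where $\delta=\|g-f\|_1$.
\begin{itemize}
\item[(a)] $\|\Phi(g-f)\|_1\ge\delta/600$.
\item[(b)] At least $u/2$ rows $j$ of $\Phi_3$ have $(\Phi_3f)_j\le1600/M$ and $|(\Phi_3(g-f))_j|\ge\delta/(1152Ju)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $S$ be the support of $f$. We first expose the columns in $S$.

If $t$ of these columns have at most $3t$ neighbors in $\Phi_2$, then at least $t$ of their $4t$ draws repeat an earlier row. The probability that this happens for some subset of $S$ is at most
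\[
\sum_{t\ge1}\binom kt\binom{4t}{t}\Big(\frac{8t}{M_0}\Big)^t\le\sum_{t\ge1}\Big(\frac{128ek}{M_0}\Big)^t\le0.01 .
\]
Outside this event, Proposition~\ref{expander} with $\epsilon=1/4$ gives
\begin{equation}\label{onS}
\|\Phi_2v\|_1\ge\|v\|_1/6\quad\text{for all $v$ supported on $S$.}
\end{equation}
Call a row of $\Phi_3$ \emph{bright} if $(\Phi_3f)_j>1600/M$. By Lemma~\ref{spread} and Markov's inequality, with probability at least $0.99$ at most $M/(16J)$ rows are bright.

Fix columns in $S$ with these two properties. We show that each $g\ne f$ violates both (a) and (b) with probability at most $e^{-6H}$. A union bound then finishes the proof.

Put $z=g-f$. If $\|z_{S^c}\|_1\le\delta/4$, then (\ref{onS}) gives $\|\Phi_2z\|_1\ge\delta/8-\delta/12$, and (a) holds. Suppose instead that $\|z_{S^c}\|_1>\delta/4$. For $i\notin S$ we have $z_i=g_i\ge0$. Call such an entry \emph{large} if $g_i>\delta/r$, \emph{small} if $0<g_i\le\delta/(24\kappa)$, and \emph{medium} if $\delta/(24\kappa)<g_i\le\delta/r$. One of the three classes has mass at least $\delta/12$.

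\emph{Large entries.} There are fewer than $r$ of them, so $r\ge2$. By (\ref{head}), $\|\Phi_1z\|_1\ge(0.98/12-0.02)\delta/3\ge\delta/50$.

\emph{Small entries.} Let $W\ge\delta/12$ be their mass. There are at least $2\kappa$ and at most $k$ of them, so $\kappa=u$. Put $b=\Phi_2z_S$, which is a fixed vector. Say that a small entry $i$ \emph{fails} if the first row $j$ that it draws in $\Phi_2$ has $|b_j|>g_i/24$. These events are independent. Since $b$ is $4k$-sparse and $\|b\|_1\le\delta/3$, their probabilities satisfy
\[
\pi_i\le\min\{4k,\ 8\delta/g_i\}/M_0 .
\]
Let $\nu=288H/\delta$, so that $\nu g_i\le12H/u\le\log P$. We claim that $\pi_i(e^{\nu g_i}-1)\le\nu g_i/4$. If $\nu g_i\le1$, this follows from $\pi_i\le4k/M_0\le1/8$. If $\nu g_i>1$, the left side is at most $2304HP/M_0\le2304\sqrt{H/M_0}\le1/4$.

The mass $F$ of the failing entries therefore has $\Ex e^{\nu F}\le e^{\nu W/4}$, and
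\[
\Pr[F\ge W/2]\le e^{-\nu W/4}\le e^{-6H}.
\]
Let $X_j$ be the sum of $g_i/12$ over the small entries that draw row $j$ first and do not fail. All contributions from outside $S$ are nonnegative, so $X_j>0$ implies $(\Phi_2z)_j\ge b_j+X_j\ge X_j/2$. When $F<W/2$, this gives $\|\Phi_2z\|_1\ge W/48\ge\delta/576$.

\emph{Medium entries.} For each such $i$, let $d_i$ be the power of two with $24ug_i/\delta\le d_i<48ug_i/\delta$. Then $d_i\in\mathcal D$ and $\sum_id_i\ge u$. The $d_i$ balls that coordinate $i$ throws in layer $d_i$ have size
\[
g_iw/d_i\ge\gamma:=\delta/(576Ju).
\]
Select $u$ of these balls in advance, and condition on the positions of all other balls. Let $b$ be $\Phi_3z$ with the selected balls removed. Call a row \emph{marked} if it is not bright and $|b_j|\ge\gamma/2$. If at least $2u$ rows are marked, then $u$ of them receive no selected ball, and (b) holds.

Otherwise, throw the selected balls one at a time. A ball is \emph{wasted} if its row is bright, is marked, or already holds a selected ball. Given the past, this has probability at most
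\[
\frac1{16J}+\frac{3u}M\le\frac1{4P},
\]
by (\ref{sizes}). So at least $u/2$ balls are wasted with probability at most $2^u(4P)^{-u/2}=P^{-u/2}\le e^{-6H}$. The balls that are not wasted lie in distinct rows that are not bright, and each such row has $(\Phi_3z)_j\ge\gamma-\gamma/2$. This gives (b).
\end{IEEEproof}

\section{Decoding in the Presence of Poisson Noise}

The decoder has one term for each alternative in Theorem~\ref{separation}. We use a single tail bound: if $Y\sim\Poi(\mu)$, then
\begin{equation}\label{tail}
\Pr\big[|\sqrt Y-\sqrt\mu|>t\big]\le2e^{-t^2}.
\end{equation}
This is the Chernoff bound together with $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

The first term is the minimum-distance criterion of Yatracos \cite{yatracos}. Let $\mathcal E$ be the family of sets $\{j:(\Phi g)_j>(\Phi g')_j\}$ with $g,g'\in\Theta$, and put
\[
\Delta(g)=\max_{E\in\mathcal E}\Big|\sum_{j\in E}\big(y_j/T-(\Phi g)_j\big)\Big| .
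\]
Splitting the rows according to the sign of $(\Phi(g-f))_j$ shows that
\begin{equation}\label{scheffe}
\|\Phi(g-f)\|_1\le2\Delta(g)+2\Delta(f)\qquad(f,g\in\Theta).
\end{equation}

The second term is a quantile of residuals, as in least-median regression \cite{rousseeuw}. For each row $j$ of $\Phi_3$, define the interval
\[
I_j=\big\{\mu\ge0:|\sqrt\mu-\sqrt{y_j/T}|\le\rho\big\},\qquad\text{where }\rho^2=\frac{\log(1600M/u)}{T}.
\]
Let $Q(g)$ be the $\lceil u/4\rceil$-th largest of the $M$ distances from $(\Phi_3g)_j$ to $I_j$. The estimate is
\begin{equation}\label{decoder}
\hat f\in\mathop{\rm argmin}_{g\in\Theta}\Psi(g),\qquad\Psi(g)=\Delta(g)+Ju\,Q(g).
\end{equation}

\section{Performance of the Decoder on Almost Sparse Signals}
\label{sec:upper}

Fix any probability vector $\xs$. Let $f\in\Theta$ be a closest candidate, and put
\[
\sigma=\|\xs-f\|_1,\qquad x=\sigma\Big(\frac1M+\frac{800}{Ju}\Big).
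\]
Call a row $j$ of $\Phi_3$ \emph{good} if $(\Phi_3\xs)_j\in I_j$ and $|(\Phi_3(\xs-f))_j|\le x$.

\begin{lemma}\label{truth}
With probability at least $0.97$ over $\Phi$ and $y$, fewer than $u/4$ rows of $\Phi_3$ fail to be good, and
\[
\Psi(f)\le\sigma+Jux+C\big(\sqrt{H/T}+H/T\big).
\]
\end{lemma}
\begin{IEEEproof}
Each of the two conditions fails on at most $u/800$ rows in expectation. For the first this follows from (\ref{tail}). For the second it is trivial when $\sigma=0$, and otherwise it follows from Lemma~\ref{spread} applied to the entrywise absolute value of $\xs-f$. By Markov's inequality, with probability at least $0.98$ each condition fails on fewer than $u/8$ rows. In that case $Q(f)\le x$.

Next condition on $\Phi$. Each sum $\sum_{j\in E}y_j$ is Poisson with mean at most $T$, and $|\mathcal E|\le e^{2H}$. By (\ref{tail}) with $t^2=2H+\log200$, we have $\Delta(f)\le\sigma+2t/\sqrt T+t^2/T$ with probability at least $0.99$.
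\end{IEEEproof}

\begin{theorem}\label{upper}
Let $n\ge4k$, $1\le H\le k\log n$ and $m\ge C_0(k+H)$, and put
\[
D=1+J\sqrt{\frac{H}{m\log(m/H)}} .
\]
Let $\Theta$ be any set of at most $e^H$ $k$-sparse probability vectors. For every probability vector $\xs$ and every $T>0$, with probability at least $0.9$ over the layered matrix and the counts, the estimate (\ref{decoder}) satisfies
\begin{equation}\label{oracle}
\|\hat f-\xs\|_1\le CD\Big(\min_{f\in\Theta}\|\xs-f\|_1+\sqrt{\frac HT}\Big)+\frac{CJH}{T}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume the conclusions of Theorem~\ref{separation} and Lemma~\ref{truth}, and let $\delta=\|\hat f-f\|_1$. If $\hat f$ satisfies (a), then (\ref{scheffe}) and $\Psi(\hat f)\le\Psi(f)$ give $\delta\le2400\Psi(f)$.

Suppose that $\hat f$ satisfies (b). Fewer than $u/4$ rows fail to be good, and fewer than $u/4$ rows have $(\Phi_3\hat f)_j$ farther than $Q(\hat f)$ from $I_j$. Some row $j$ supplied by (b) is of neither kind. For this row, $\mu=(\Phi_3\xs)_j$ is at most $1600/M+x$, and every point of $I_j$ is within $4\rho\sqrt\mu+4\rho^2$ of $\mu$. Hence
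\[
\frac{\delta}{1152Ju}\le Q(\hat f)+4\rho\sqrt\mu+4\rho^2+x\le Q(\hat f)+\frac{160\rho}{\sqrt M}+6\rho^2+3x .
\]
In both cases, therefore,
\[
\|\hat f-\xs\|_1\le\sigma+\delta\lesssim\sigma+\sqrt{\frac HT}+\frac HT+Ju\Big(x+\frac\rho{\sqrt M}+\rho^2\Big).
\]

Let $\Lambda=\log(M/H)$ and $D'=J\sqrt{H/(M\Lambda)}$. By (\ref{sizes}), $u\asymp H/\Lambda$ and $\rho^2\lesssim\Lambda/T$. It follows that
\[
Jux\lesssim(1+D')\sigma,\qquad \frac{Ju\rho}{\sqrt M}\lesssim D'\sqrt{\frac HT},\qquad Ju\rho^2\lesssim\frac{JH}T .
\]
Finally, $D'\lesssim D$ if $M=M_0$, and $D'\le1$ otherwise.
\end{IEEEproof}

If $m\ge C_0(k+HJ^2/\log J)$ and $T\ge HJ^2$, then $D\le2$ and $JH/T\le\sqrt{H/T}$. The bound then reads
\begin{equation}\label{clean}
\|\hat f-\xs\|_1\lesssim\min_{f\in\Theta}\|\xs-f\|_1+\sqrt{H/T}.
\end{equation}

\begin{remark}
The candidates in \cite{source} need not be sparse. To cover that setting, keep the candidates with penalty at most $H$; by the Kraft inequality there are at most $e^H$. In each one, move the mass outside the $k$ largest entries onto the largest entry. Let $\sigma_k(\xs)$ be the mass of $\xs$ outside its $k$ largest entries. The modified candidate is within $2\sigma_k(\xs)+3\|\xs-f\|_1$ of $\xs$. Decoding over the modified candidates, (\ref{clean}) gives error of order
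\[
\sigma_k(\xs)+\min_{\mathrm{pen}(f)\le H}\|\xs-f\|_1+\sqrt{H/T}.
\]
In the corresponding bounds of \cite{source,journal}, the middle term is multiplied by at least $\sqrt{k\log(n/k)}$. Those bounds hold in expectation for one fixed matrix, whereas ours holds with constant probability for each signal.
\end{remark}

\section{Limits on the Performance of Every Sensing Matrix}

Throughout this section we assume
\begin{equation}\label{regime}
k\ge k_0,\qquad n\ge k^2,\qquad 10\log k\le H\le k\log n,
\end{equation}
where $k_0$ is a large absolute constant. In particular $H$ is large. Every prior below is chosen before the matrix, so the bounds extend to random matrices by conditioning. Bounding the information carried by each measurement is a standard route to lower bounds in sparse recovery \cite{pw}. The new step here is to sum this information over scales.

We begin with a standard form of Fano's inequality; see \cite{dw}.

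\begin{lemma}\label{fano}
Let $\xs$ be random, and let $V$ be side information that is independent of $y$ given $\xs$. Suppose that $\Pr[\|\xs-v\|_1<\tau\mid V]\le e^{-h}$ for every vector $v$. Then for every decoder $\hat\alpha$ and all distributions $R_V$ on count vectors,
\[
\Pr[\|\hat\alpha-\xs\|_1<\tau]\le\frac{\mathcal I+\log2}{h},\qquad\mathcal I=\Ex\,\KL\big(\Poi(T\Phi\xs)\,\|\,R_V\big).
\]
Without side information, $\mathcal I$ may be taken to be the mutual information between $\xs$ and $y$.
\end{lemma}
\begin{IEEEproof}
If $y$ were drawn from $R_V$, independently of $\xs$ given $V$, the event would have probability at most $e^{-h}$. Apply the data processing inequality to its indicator.
\end{IEEEproof}

A small change in a Poisson mean carries information quadratic in its size. A large change carries only a logarithmic amount. One reference distribution captures both facts.

\begin{lemma}\label{reference}
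For $\mu\ge0$ and $0<\eta\le1/2$ there is a distribution $R$ on the nonnegative integers such that, for all $\lambda\ge0$,
\begin{align}
\KL(\Poi(\lambda)\|R)&\le2\eta+(\lambda-\mu)^2/\mu,\label{quad}\\
\KL(\Poi(\lambda)\|R)&\le\log\frac1\eta+3+3\log\Big(1+\frac{|\lambda-\mu|}{\sqrt{1+\mu}}\Big).\label{logb}
\end{align}
Here $0/0=0$.
\end{lemma}
\begin{IEEEproof}
Put $\beta=\sqrt{1+\mu}$, and let $R'(t)$ be proportional to $(1+|t-\mu|/\beta)^{-2}$. The normalizing sum is at most $1+2\beta\le3\beta$. Take $R=(1-\eta)\Poi(\mu)+\eta R'$. The first component gives (\ref{quad}), because $\KL(\Poi(\lambda)\|\Poi(\mu))\le(\lambda-\mu)^2/\mu$.

For (\ref{logb}), let $Y\sim\Poi(\lambda)$ and $\zeta=|\lambda-\mu|/\beta$. Every value of $Y$ has probability at most $\min\{1,(2e\lambda)^{-1/2}\}\le\sqrt{2/(1+\lambda)}$; see \cite{bhj}. Also $\Ex|Y-\mu|\le|\lambda-\mu|+\sqrt\lambda$. By Jensen's inequality,
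\[
\KL(\Poi(\lambda)\|R')\le\log\frac{3\sqrt2\,\beta}{\sqrt{1+\lambda}}+2\log\Big(1+\zeta+\frac{\sqrt\lambda}\beta\Big).
\]
Since $|\sqrt{1+\lambda}-\beta|\le\zeta$, both $\beta/\sqrt{1+\lambda}$ and $\sqrt\lambda/\beta$ are at most $1+\zeta$. The right side is thus at most $\log(12\sqrt2)+3\log(1+\zeta)$. Now use $R\ge\eta R'$.
\end{IEEEproof}

We next build the candidates. Put
\[
n_0=\min\{n,e^{H/5}\},\qquad r_0=\Big\lceil\frac{H}{10\log n}\Big\rceil,\qquad G=(K/r)^{1/3}=e^{J/3-1}.
\]
Checking the cases $H\le10\log n$ and $H>10\log n$ separately gives
\begin{equation}\label{budget}
n_0\ge k^2,\qquad r_0\le r,\qquad H/10\le r_0\log n_0\le H/5 .
\end{equation}
Choose a prime $q\in[n_0/2,n_0]$, and identify $q$ of the coordinates with $\mathbb F_q$. A \emph{random progression} of length $\ell\le q$ is a sequence $a+b,a+2b,\dots,a+\ell b$, with $a$ and $b$ independent and uniform in $\mathbb F_q$. Its terms are uniform and pairwise independent. Let $U_\ell$ be the empirical distribution of the $r_0\ell$ terms of $r_0$ independent random progressions of length $\ell$.

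\begin{lemma}\label{packing}
If $1\le\ell\le G$, then $\Pr[\|U_\ell-v\|_1<1/2]\le e^{-H/50}$ for every vector $v$.
\end{lemma}
\begin{IEEEproof}
Fix one realization within $1/2$ of $v$, if there is any, and let $S$ be its support. Every such realization is at distance less than $1$ from this one, so it puts more than half its mass on $S$. More than $r_0/2$ of its progressions must then meet $S$. Each does so with probability at most $r_0\ell^2/q\le k/q\le2/\sqrt{n_0}$. For large $k$, the probability in question is at most $2^{r_0}(2/\sqrt{n_0})^{r_0/2}\le n_0^{-r_0/5}\le e^{-H/50}$.
\end{IEEEproof}

The next theorem shows that the dependence of the noise term in (\ref{oracle}) on $m$ cannot be improved.

\begin{theorem}\label{lower}
There are absolute constants $J_0$ and $c$ with the following property. Assume (\ref{regime}), and suppose that
\[
J\ge J_0,\qquad 2H\le m\le HJ^2,\qquad HJ^2\le T\le H\exp(e^{J/4}).
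\]
Then there is a prior on at most $e^H$ $k$-sparse probability vectors such that, for every sensing matrix with $m$ rows and every decoder, with probability at least $3/4$,
\[
\|\hat\alpha-\xs\|_1\ge c\,J\sqrt{\frac{H}{m\log(m/H)}}\,\sqrt{\frac HT}.
\]
\end{theorem}
\begin{IEEEproof}
\emph{The prior.} Put $k'=\lfloor k/2\rfloor$ and
\[
\delta=\frac{c_1JH}{\sqrt{Tm\log(m/H)}},
\]
where $c_1\le1/2$ is a small constant. Then $\delta\le1/2$. Let $\mathcal L$ be the set of powers of two in $[1,G]$, so that $J/3\le|\mathcal L|\le J$. Let the \emph{background} $U'$ be the empirical distribution of a random progression of length $k'$. Independently, draw $\ell$ uniformly from $\mathcal L$ and then draw $U_\ell$. Set
\[
\xs=(1-\delta)U'+\delta U_\ell .
\]
The number of terms in $U_\ell$ is $s=r_0\ell\le k/G^2$, so $\xs$ is $k$-sparse. By (\ref{budget}), it takes at most $Jq^{2r_0+2}\le Je^{4H/5}\le e^H$ values.

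Fix a sensing matrix $\Phi$. By Lemma~\ref{packing}, we may apply Lemma~\ref{fano} with $V=(U',\ell)$, $\tau=\delta/2$ and $h=H/50$. It suffices to find $R_V$ with $\mathcal I\le H/500$.

\emph{The background lights most detectors.} Let $p_j=\Phi_{ji}$ for $i$ uniform in $\mathbb F_q$. Let $t_j$ be the least $t\ge0$ with $\Pr[p_j>t]\le G/k'$, and put $\bar p_j=\Ex\min\{p_j,t_j\}$. Then $\Pr[p_j\ge t_j]\ge G/k'$, so
\[
\bar p_j\ge t_jG/k',\qquad\text{and also}\qquad\sum_j\bar p_j\le1 .
\]
By pairwise independence, the average of $\min\{\Phi_{ji},t_j\}$ over the terms of $U'$ has mean $\bar p_j$ and variance at most $t_j\bar p_j/k'\le\bar p_j^2/G$. By Chebyshev's inequality, the background rate $b_j=T(1-\delta)(\Phi U')_j$ is below $T\bar p_j/4$ with probability at most $4/G$.

Call row $j$ \emph{exceptional} if $b_j<T\bar p_j/4$, or if some term $i$ of $U_\ell$ has $\Phi_{ji}>t_j$. For each $\ell$, this has probability at most $4/G+sG/k'\le7/G$.

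\emph{The reference distribution.} Put $\eta=H/(4000m)$ and $\theta=\sqrt{\log(1/\eta)}$. Thus $\theta\ge1$ and $\theta^2\asymp\log(m/H)$. Define
\[
a_{ji}=2\delta\sqrt{T/\bar p_j}\;\Phi_{ji}\,\mathbf 1\{\Phi_{ji}\le t_j\},
\]
with $a_{ji}=0$ when $\bar p_j=0$. For uniform $i$, the Cauchy--Schwarz inequality gives the flux bound
\begin{equation}\label{flux}
\sum_j\Ex_i\,a_{ji}\le2\delta\sum_j\sqrt{T\bar p_j}\le2\delta\sqrt{Tm}.
\end{equation}
Given $\ell$, put $\xi_{ji}=a_{ji}/s$. A term $i$ of $U_\ell$ with $\Phi_{ji}\le t_j$ is \emph{light} for row $j$ if $\xi_{ji}\le\theta$, and \emph{heavy} otherwise. Let
\[
\lambda_j=T(\Phi\xs)_j,\qquad\mu_j=b_j+\frac{T\delta}s\,\Ex\Big[\sum_{i\text{ light}}\Phi_{ji}\Bigm|\ell\Big].
\]
The number $\mu_j$ depends only on $V$. Let $R_V$ be the product of the distributions that Lemma~\ref{reference} gives for $\mu_j$ and $\eta$. Then $\mathcal I=\sum_j\Ex\,\mathcal I_j$, where $\mathcal I_j$ is the divergence of $\Poi(\lambda_j)$ from the $j$th factor.

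\emph{Rows that are not exceptional.} Let $Z_j$ be $\sum_{i\text{ light}}\xi_{ji}$ minus its mean given $\ell$. If row $j$ is not exceptional, then $\mu_j\ge T\bar p_j/4$, and so
\[
\frac{|\lambda_j-\mu_j|}{\sqrt{\mu_j}}\le|Z_j|+\sum_{i\text{ heavy}}\xi_{ji}.
\]
This includes the case $\bar p_j=0$, in which $t_j=0$ and $\lambda_j=\mu_j$. We use (\ref{quad}) if there is no heavy term, and (\ref{logb}) otherwise. The function $\log(1+x)$ is subadditive, and it is at most both $\sqrt x$ and $1+x^2$. A heavy term also has $\theta^2\le\theta^{3/2}\xi_{ji}^{1/2}$. In either case,
\begin{equation}\label{row}
\mathcal I_j\le2\eta+CZ_j^2+C\sum_{i\text{ heavy}}\theta^{3/2}\xi_{ji}^{1/2}.
\end{equation}
The $s$ terms of $U_\ell$ are uniform and pairwise independent. Given $\ell$, the right side of (\ref{row}) therefore has mean at most
\[
2\eta+C\,\Ex_i\big[s\,\psi(a_{ji}/s)\big],\qquad\text{where }\psi(\xi)=\min\{\xi^2,\ \theta^{3/2}\xi^{1/2}\}.
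\]
We now sum over scales. For $a>0$ we have $s\,\psi(a/s)=\theta a\min\{x,x^{-1/2}\}$, where $x=a/(s\theta)$. As $\ell$ runs over $\mathcal L$, the values of $x$ form a geometric sequence with ratio two. Hence
\begin{equation}\label{scales}
\sum_{\ell\in\mathcal L}s\,\psi(a/s)\le6\theta a .
\end{equation}
Average over $\ell$ and sum over $j$. By (\ref{flux}) and (\ref{scales}), the rows that are not exceptional contribute at most
\[
2\eta m+\frac{C\theta\delta\sqrt{Tm}}{J}\le\frac H{2000}+Cc_1H\le\frac H{1000}
\]
to $\mathcal I$, once $c_1$ is small enough.

\emph{Exceptional rows.} We always have $\sum_j|\lambda_j-\mu_j|\le2T\delta\le T$. Put $x_0=6000T/H$, and apply (\ref{logb}) together with $\log(1+x)\le\log(1+x_0)+x/x_0$. The exceptional rows contribute at most
\[
\frac{7m}G\big(\theta^2+3+3\log(1+x_0)\big)+\frac{3T}{x_0}\le CHJ^2e^{-J/12}+\frac H{2000}.
\]
Here we used $m\le HJ^2$ and $\log(T/H)\le e^{J/4}$. For $J\ge J_0$ this is at most $H/1000$. Thus $\mathcal I\le H/500$, as required.
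\end{IEEEproof}

The term $k$ in the detector count comes from perturbations of a flat signal. The argument is familiar from distribution estimation under communication constraints \cite{act}. We use a small family of perturbations in order to stay within $e^H$ candidates.

\begin{lemma}\label{flat}
Assume (\ref{regime}), $H\le k$, $B\ge1$ and $T\ge25B^2H$. There is a prior on at most $e^{H/2}$ $k$-sparse probability vectors with the following property. For every sensing matrix with $m$ rows and entries at most $\phi$, and every decoder,
\[
\Pr\big[\|\hat\alpha-\xs\|_1\le B\sqrt{H/T}\big]\le3200B^2m\phi/k+1/8 .
\]
\end{lemma}
\begin{IEEEproof}
Choose powers of two $k_1\in(k/4,k/2]$ and $b\in(H/8,H/4]$. Take a uniformly random row of a Hadamard matrix of order $k_1$, cut it into $b$ equal blocks, and multiply each block by an independent random sign. The resulting vector $\omega$ has $\Ex\,\omega_i\omega_{i'}=0$ for $i\ne i'$, and it takes at most $k_12^b\le e^{H/2}$ values. With $\delta=5B\sqrt{H/T}\le1$, put
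\[
\xs_{2i-1}=\frac{1+\delta\omega_i}{2k_1},\qquad\xs_{2i}=\frac{1-\delta\omega_i}{2k_1}\qquad(1\le i\le k_1).
\]
If two such signals are at distance less than $\delta/2$, their sign vectors have inner product greater than $k_1/2$. By Hoeffding's inequality for the block signs, Lemma~\ref{fano} applies with $\tau=\delta/4$ and $h=b/8\ge H/64$.

Let $\lambda=T\Phi\xs$ and $\mu=\Ex\lambda$, and take $R=\Poi(\mu)$. Then
\[
\Ex(\lambda_j-\mu_j)^2=\Big(\frac{T\delta}{2k_1}\Big)^2\sum_{i\le k_1}(\Phi_{j,2i-1}-\Phi_{j,2i})^2\le\frac{T\delta^2\phi}{2k_1}\,\mu_j .
\]
Hence $\mathcal I\le2T\delta^2m\phi/k=50B^2Hm\phi/k$. The claim follows because $H$ is large.
\end{IEEEproof}

We can now count detectors. A \emph{scheme} is a possibly random sensing matrix together with a decoder that knows the matrix. Both may depend on $\Theta$ and $T$. The scheme is \emph{$B$-accurate} if
\[
\Pr\big[\|\hat\alpha-\xs\|_1\le B\sqrt{H/T}\big]\ge3/4\qquad\text{for every }\xs\in\Theta .
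\]
Let $m_B(n,k,H)$ be the least $m$ such that a $B$-accurate scheme with $m$ rows exists for every set of at most $e^H$ $k$-sparse probability vectors and every $T\ge HJ^2$.

\begin{theorem}\label{threshold}
There is an absolute constant $B_0\ge1$ such that, under (\ref{regime}) and for every $B\ge B_0$,
\[
c_B\Big(k+\frac{HJ^2}{\log J}\Big)\le m_B(n,k,H)\le C\Big(k+\frac{HJ^2}{\log J}\Big),
\]
where $c_B>0$ depends only on $B$.
\end{theorem}
\begin{IEEEproof}
The upper bound is (\ref{clean}). For the lower bound, put $m=m_B(n,k,H)$, and let $J_1\ge J_0$ be a large constant depending on $B$.

Suppose first that $J\ge J_1$. We may assume that $m\le HJ^2$. Add zero rows to reach $m'=\max\{m,2H\}$ rows, and apply Theorem~\ref{lower} with $T=HJ^2$. Since $\log(m'/H)\le2\log J$, we obtain $m'\ge cHJ^2/(B^2\log J)$. This exceeds $2H$ when $J_1$ is large, so $m=m'$.

Suppose next that $J<J_1$. Take $\xs=U_1$, which is $k$-sparse and has at most $e^{H/5}$ values, and take $T=H\max\{J_1^2,25B^2\}$. By Lemmas \ref{fano} and \ref{packing}, the mutual information between $\xs$ and $y$, averaged over the matrix, is at least $H/100$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. By concavity, $m(1+\log(1+T/m))\ge H/100$. Thus $m/H$ is bounded below in terms of $B$, while $J$ is bounded above.

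In both cases $m\ge c_BHJ^2/\log J$. If $H>k$, this completes the proof. If $H\le k$, Lemma~\ref{flat} with $\phi=1$ and $T$ large also gives $m\ge ck/B^2$.
\end{IEEEproof}

Finally we consider graphs with a single degree. The proof adapts the argument of Nachin and of Indyk and Razenshteyn for RIP-1 matrices (see \cite{ir}): spiky signals force a large degree, and flat signals force a small one.

\begin{theorem}\label{regular}
Assume (\ref{regime}), $H\le k$, $B\ge1$ and $T\ge25B^2H$. There is a set of at most $e^H$ $k$-sparse probability vectors with the following property. Suppose that a $B$-accurate scheme for this set uses only matrices $A/d$, where $A$ is the adjacency matrix of a simple bipartite graph with left degree $d$. Then
\[
m\log(2+m/H)\ge c\,k\min\{H,\log n\}/B^2 .
\]
\end{theorem}
\begin{IEEEproof}
With probability $1/2$ let $\xs=U_1$, and otherwise draw $\xs$ from the prior of Lemma~\ref{flat}. Fix a graph, and put $t=r_0d$. The vector $t\,\Phi U_1$ has nonnegative integer entries with sum $t$. Under the first prior, the mutual information is therefore at most
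\[
\log\binom{m+t}{t}\le t\big(1+\log(1+m/t)\big).
\]
The right side increases with $t$, and it is at most $H/400$ when $t\le cH/\log(2+m/H)$. By (\ref{budget}), this holds whenever
\[
d\le d_*:=c_2\min\{H,\log n\}/\log(2+m/H),
\]
for a small constant $c_2$. For such $d$, Lemmas \ref{fano} and \ref{packing} bound the success probability under the first prior by $1/4$.

If $d>d_*$ and $m\le kd_*/(25600B^2)$, then Lemma~\ref{flat} with $\phi=1/d$ bounds the success probability under the second prior by $1/4$. So for such $m$, every graph succeeds with overall probability at most $5/8$, and the scheme is not $B$-accurate.
\end{IEEEproof}

\section{Conclusions}

Under (\ref{regime}), attaining the error $O(\sqrt{H/T})$ with constant probability for each signal, at all intensities $T\ge HJ^2$, takes $\Theta(k+HJ^2/\log J)$ detectors for the worst set of $e^H$ sparse candidates. The detector count of \cite{source} is thus optimal when $H$ is of order $k\log n$. For smaller candidate sets it can be reduced substantially by superposing graphs of different degrees. The flux constraint nevertheless rules out the count $O(k+H)$ that the Euclidean theory suggests.

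Two questions remain open. We do not know whether a single matrix with this many rows can serve all the candidates in a given set at once. Also, the decoder (\ref{decoder}) searches $\Theta$ exhaustively, and we do not know whether structured candidate sets admit fast decoders with the same guarantee.

\end{document}
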